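# Least Generalizations under Implication from Completions of Clauses

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalizing a set of clauses is a basic task in Inductive Logic Programming (ILP), and logical implication is a natural order in which to carry it out. Nienhuys-Cheng and de Wolf proved that a finite set of clauses has a computable least generalization under implication as soon as one of its members is function-free and not a tautology. Their least generalization is even subsumed by every other generalization. The proof rests on Herbrand's Theorem, the Subsumption Theorem for resolution and Plotkin's theorem on least generalizations under subsumption.

In this paper we prove the same result, at full strength, directly from the definition of truth in an interpretation. We complete each given clause in all possible ways over its own terms and predicates, and show that the direct product of the completions is the required clause. The construction is explicit, so computability follows at once.

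## 1. Introduction

Inductive Logic Programming (ILP) is concerned with learning clauses from examples. A cautious learner replaces a finite set $S$ of clauses by a *least generalization*: a clause that is at least as general as each member of $S$, and no more general than it has to be. If generality is measured by subsumption, such a clause always exists (Plotkin, 1970). We call it an LGS. If generality is measured by logical implication, we speak of an LGI.

The two orders differ even without function symbols. For instance, let

$$C = P(v,w) \leftarrow P(u,v), \qquad D = P(y,y) \leftarrow P(x,x), P(y,x).$$

Then $C$ does not subsume $D$. However, $C$ subsumes both $D \vee \neg P(x,y)$ and $D \vee P(x,y)$, and therefore $C$ implies $D$. So Plotkin's theorem does not by itself tell us whether LGI's exist.

Muggleton and Page (1994) obtained LGI's for clauses that have a self-saturation. Idestam-Almquist (1995) obtained least generalizations under T-implication, a decidable approximation of implication. Adapting his argument, Nienhuys-Cheng and de Wolf (1996, Theorems 6 and 7) proved the result that concerns us here. If $S$ has a non-tautologous function-free member, then, whatever its other members are, $S$ has a computable LGI. Moreover, this LGI is *special*: every clause that implies $S$ subsumes it. The theorem also appears in their textbook (1997), and we know of no essentially different proof.

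That proof starts from the set of all generalizations of $S$, which is usually infinite. It instantiates each generalization with a fixed stock of variables and shows that only finitely many instance sets arise. It then takes an LGS of each instance set, and forms the union of these. To show that the union still implies $S$, it Skolemizes and replaces terms inside ground resolution derivations. Computability requires a further argument, based on a decision procedure for implication.

Our proof starts from $S$ itself, and makes the case distinction of the example above for all atoms at once. This turns each clause of $S$ into finitely many *completions*. A clause implies $S$ exactly when it subsumes all of them, so their product is a special LGI. The whole argument consists of three short lemmas and one construction, and it assumes only the elementary semantics of first-order logic. Table 1 compares the two proofs.

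| Task | Nienhuys-Cheng and de Wolf (1996) | This paper |
|---|---|---|
| Analyzing implication | Herbrand's Theorem, the Subsumption Theorem, their Lemmas 1–3 | One interpretation on terms (Lemmas 1–3) |
| Building the LGI | Plotkin's theorem, their Lemmas 5–7 | One product |
| Computing the LGI | Their Lemma 4 and Corollary 1, a search through sets of clauses | The same product |

Table 1: What the two proofs use

The ingredients have earlier sources. Splitting $D$ into $D \vee A$ and $D \vee \neg A$ is the *or-introduction* of Idestam-Almquist (1993, 1995), who used it to reduce implication to subsumption of an *expansion* of $D$. This is the closest earlier idea: when $S = \{D\}$, our clause is an explicitly chosen expansion. Completions are also used to test containment of conjunctive queries with negation (Ullman, 1997; Leclère & Mugnier, 2007). Our Lemma 3 is a clausal form of that test, in which the implied clause may contain function symbols. Lemma 1 uses a variant of Herbrand interpretations, and Lemma 2 is a weak form of a lemma of Gottlob (1987). The product is a function-free form of Plotkin's construction, known in database theory as the most specific fitting query (see ten Cate, Dalmau, Funk, & Lutz, 2023). Our contribution is to show that completions and the product together give the full theorem, without any appeal to resolution. Every fact we need about them is proved below.

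## 2. Preliminaries

We work in first-order logic without equality, over an arbitrary alphabet with infinitely many variables. A *clause* is a finite set of literals, read as the universal closure of their disjunction, and $\mathcal{C}$ denotes the set of all clauses over the alphabet. Thus an interpretation fails to be a model of a clause iff some variable assignment makes all literals of the clause false.

The literals $A$ and $\neg A$ are each other's *complement*, and $\overline{L}$ denotes the complement of $L$. The tautologies in $\mathcal{C}$ are the clauses that contain a complementary pair. A literal or clause is *function-free* if all its terms are variables or constants.

**Definition 1** A clause $C$ *subsumes* a clause $D$, written $C \succeq D$, if $C\theta \subseteq D$ for some substitution $\theta$. It *implies* $D$, written $C \models D$, if all models of $C$ are models of $D$. For a set $S$ of clauses, $C \models S$ means that $C$ implies each member of $S$. □

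Since a clause implies its instances, $C \succeq D$ entails $C \models D$.

**Definition 2** Let $S \subseteq \mathcal{C}$ be finite, and let $F \in \mathcal{C}$ satisfy $F \models S$. We call $F$ an *LGI* of $S$ if every $C \in \mathcal{C}$ with $C \models S$ implies $F$, and a *special LGI* of $S$ if every such $C$ subsumes $F$. □

The first lemma extracts a substitution from an implication. We will use it twice, with different sets of terms.

**Lemma 1** *Let $T$ be a non-empty set of terms that is closed under subterms, and let $K$ be a set of literals with arguments in $T$ and without complementary pairs. Both sets may be infinite. If $C$ and $D$ are clauses with $C \models D$ and $D \subseteq K$, then there is a substitution $\theta$, mapping the variables of $C$ into $T$, such that no literal of $C\theta$ has its complement in $K$.*

**Proof** Fix $t_0 \in T$, and define an interpretation $I$ with domain $T$ as follows.

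- A function symbol $f$ of arity $k \geq 0$ sends $(t_1,\ldots,t_k)$ to the term $f(t_1,\ldots,t_k)$ if this term is in $T$, and to $t_0$ otherwise.
- A predicate $P$ holds of $(t_1,\ldots,t_k)$ iff $\neg P(t_1,\ldots,t_k) \in K$.

Let the assignment $\alpha$ send each variable in $T$ to itself, and all other variables to $t_0$. By induction on terms, every $t \in T$ has value $t$ under $\alpha$. Hence all literals of $K$ are false under $\alpha$: the negative ones by the definition of $I$, and the positive ones because $K$ has no complementary pair.

So $I$ is not a model of $D$, and therefore not a model of $C$. Choose an assignment $\theta$ of elements of $T$ to the variables of $C$ that makes all literals of $C$ false, and read $\theta$ as a substitution. Since each term in $T$ is its own value under $\alpha$, every literal of $C\theta$ is false under $\alpha$. Its complement is then true under $\alpha$, and so is not in $K$. □

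**Lemma 2** *If $C \models D$ and $D$ is not a tautology, then every literal of $C$ has an instance in $D$.*

**Proof** Suppose $L \in C$ has no instance in $D$. Let $K$ consist of the literals of $D$ and all instances of $\overline{L}$. Then $K$ has no complementary pair. Lemma 1, with $T$ the set of all terms, gives a $\theta$ with $\overline{L}\theta \notin K$, contrary to the definition of $K$. □

In particular, all predicates and constants of $C$ occur in $D$, and if $D$ is function-free then so is $C$.

## 3. Least Generalizations under Implication

In this section we first reduce implication to subsumption, then construct the LGI, and finally read the construction as an algorithm.

### 3.1 Completions of a Clause

**Definition 3** Let $D$ be a non-tautologous clause. Let $T_D$ be the set of terms occurring in $D$, subterms included. If there are none, let $T_D$ consist of a single variable. Let $B_D$ be the set of atoms whose predicate occurs in $D$ and whose arguments are in $T_D$. A *completion* of $D$ is a clause $K \supseteq D$ that consists of exactly one of $A$ and $\neg A$ for each $A \in B_D$. □

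Since $B_D$ is finite, $D$ has finitely many completions. For example, the clause $D = P(y,y) \leftarrow P(x,x), P(y,x)$ has $T_D = \{x,y\}$, and the only atom of $B_D$ it does not mention is $P(x,y)$. Its completions are $K_1 = D \cup \{\neg P(x,y)\}$ and $K_2 = D \cup \{P(x,y)\}$.

In the next lemma, $D$ may contain function symbols.

**Lemma 3** *Let $C$ be a function-free clause and $D$ a non-tautologous clause. Then $C \models D$ iff $C$ subsumes every completion of $D$.*

**Proof**

$\Rightarrow$: Let $K$ be a completion of $D$, and take $\theta$ from Lemma 1 with $T = T_D$. The clause $C$ is function-free, and by Lemma 2 its predicates and constants occur in $D$. So each literal of $C\theta$ has its atom in $B_D$, and $K$ contains either this literal or its complement. The choice of $\theta$ excludes the complement. Hence $C\theta \subseteq K$.

$\Leftarrow$: Suppose an interpretation $I$ and an assignment $\alpha$ make all literals of $D$ false. The literals over $B_D$ that they make false form a completion $K$ of $D$, and $I$ is not a model of $K$. Since $C \succeq K$, it is not a model of $C$ either. □

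### 3.2 The Existence of a Special LGI

It remains to combine the substitutions for the different completions into a single substitution. We do this by using tuples of terms as names of variables.

**Theorem 1 (Existence of a special LGI)** *Every finite $S \subseteq \mathcal{C}$ with a non-tautologous function-free member has a special LGI in $\mathcal{C}$.*

**Proof** Tautologies are implied by every clause, so we may delete them from $S$. Let $K_1,\ldots,K_N$ be all the completions of members of $S$, and let $T$ be the union of the sets $T_D$ for $D \in S$. Take a new variable $z_\tau$ for each tuple $\tau = (\tau_1,\ldots,\tau_N) \in T^N$, and let $\pi_i$ be the substitution that replaces every $z_\tau$ by $\tau_i$. Let $\mathcal{L}$ be the finite set of function-free literals built from these variables and the predicates and constants of $S$. Define

$$F = \{L \in \mathcal{L} \mid L\pi_i \in K_i \text{ for all } 1 \leq i \leq N\}.$$

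Then $F$ is a function-free clause with $F\pi_i \subseteq K_i$ for all $i$, so $F \models S$ by Lemma 3.

Now let $C \in \mathcal{C}$ be any clause with $C \models S$. By Lemma 2, applied to a function-free member of $S$, the clause $C$ is function-free and uses only predicates and constants of $S$. By Lemma 3, for each $i$ there is a $\theta_i$ with $C\theta_i \subseteq K_i$. For every variable $y$ of $C$, the term $y\theta_i$ occurs in $K_i$ and hence lies in $T$. So we can define a substitution $\theta$ on the variables of $C$ by

$$y\theta = z_{(y\theta_1,\ldots,y\theta_N)}.$$

For each $L \in C$ we have $L\theta \in \mathcal{L}$, and $L\theta\pi_i = L\theta_i \in K_i$ for all $i$. Hence $C\theta \subseteq F$, and $F$ is a special LGI of $S$. □

To illustrate the construction, let $S = \{D\}$, with $D$, $K_1$ and $K_2$ as in the example of Subsection 3.1. Write $u, v, s, w$ for $z_{(x,x)}, z_{(y,x)}, z_{(x,y)}, z_{(y,y)}$. Then

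$$F = P(w,w) \vee P(v,w) \leftarrow P(u,u), P(s,u), P(v,u), P(w,u), P(u,v), P(s,v).$$

The clause $P(v,w) \leftarrow P(u,v)$ from the introduction, which implies $D$ without subsuming it, is a subset of $F$.

### 3.3 Computing the LGI

The definition of $F$ mentions only finite sets that can be listed from $S$, so it is already an algorithm.

**Completion Algorithm**

**Input:** A finite set $S$ of clauses with a non-tautologous function-free member.
**Output:** A special LGI of $S$.

1. Discard the clauses of $S$ that contain a complementary pair.
2. List the completions $K_1,\ldots,K_N$ of the remaining clauses.
3. List $\mathcal{L}$, and return the set of those $L \in \mathcal{L}$ with $L\pi_i \in K_i$ for all $i$.

Each step terminates, and the output is the clause $F$ from the proof of Theorem 1. This gives the second half of the result.

**Theorem 2 (Computability of a special LGI)** *There is an algorithm that, given a finite $S \subseteq \mathcal{C}$ with a non-tautologous function-free member, returns a special LGI of $S$ in $\mathcal{C}$.*

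The algorithm never tests for implication or subsumption. We make no claim of efficiency: a clause $D$ has $2^{|B_D|-|D|}$ completions, and the product is built from $|T|^N$ variables.

## 4. Conclusion

We have given a short, self-contained proof of the theorem of Nienhuys-Cheng and de Wolf, including both the special property and the computability of the LGI. Under their hypothesis, the clauses that imply $S$ are exactly those that subsume all completions of its members, and the product of the completions is a least such clause.

The function-free member of $S$ is used only once, to force all generalizations of $S$ to be function-free. If a generalization contains function symbols, the instance supplied by Lemma 1 may have atoms outside $B_D$, and the proof of Lemma 3 no longer applies. Our argument therefore does not settle whether arbitrary finite sets of clauses have an LGI.
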